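# A Polynomial Convergence Theorem for Learning from the Sign of the Error Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perceptron-like learning rules use very little information, and they need exponentially many corrections on Boolean threshold functions. We show that the first fact is not the cause of the second. We give a randomized on-line rule that never sees an example. It perturbs the weights of the neuron and is told only whether the output was too high, too low, or right. On every sequence of examples of a Boolean threshold function it makes, with high probability, polynomially many corrections, and its unperturbed weight vector misclassifies polynomially many examples. It PAC identifies all these functions in polynomial time under every distribution, and it tolerates bounded label noise. If the errors caused by the perturbations are also counted, $\mathrm{poly}(n,\log T)\sqrt T$ errors in $T$ trials suffice. The factor $\sqrt T$ is necessary for all rules with this feedback when $T\le 2^n$. Measured in errors, such rules separate PAC identification from order and sign identification.

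## 1 Introduction

A weight trained by the Perceptron rule needs two pieces of information: its own input and the sign of the neuron's error. The rule may, however, need exponentially many corrections. [Schmitt, 1996] proved that this remains so when one asks only for a probably approximately correct (PAC) hypothesis, for the order of the weights, or for their signs. Linear programming gives polynomial bounds [Maass and Turán, 1994], but then a central procedure reads entire examples. It is tempting to blame the lack of information for the difference. Indeed, [Servedio, 2002] conjectured that no "local" algorithm learns threshold functions efficiently.

We show that polynomial convergence is possible with even less information than the Perceptron rule has. The inputs can be withheld altogether, and the sign of the error is enough. We call rules with this feedback *blind*. A blind rule could decode an example that is presented many times in a row, but our results assume no repetition. An adversary may choose a new example in every trial.

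The rule has a single update formula. It adds noise to the weights and, separately, to the threshold. After certain errors it moves the weights away from the failed perturbation and reduces the noise in that direction. Our main result is a convergence theorem for this rule. Like the Perceptron convergence theorem, it holds for arbitrary infinite sequences of examples. Its bound, however, is polynomial in the dimension and in the *logarithm* of the inverse margin, and hence polynomial for all Boolean threshold functions.

The weights never exchange information. Each keeps $n+2$ numbers and has access to a common noise source that does not depend on the data. Thus the conjectured inefficiency of local learning fails for any notion of locality that admits such memory and noise. We make no claim about deterministic local rules.

Unlike the Perceptron rule, our rule does not correct every error, because it provokes some errors deliberately. We therefore also bound the number of examples and the total number of errors. For the latter we prove a lower bound that is valid for all blind rules. It yields a separation of identification criteria of the kind asked for in [Schmitt, 1996, Section 6].

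Section 2 describes the model and related work. Section 3 defines the rule and proves its basic invariant. Section 4 contains the convergence theorem, Section 5 treats PAC identification and unreliable teachers, and Section 6 counts errors. Open questions are collected in Section 7.

## 2 Preliminaries

Let $n\ge2$ and $d=n+1$. An *input* is a vector $x\in[-1,1]^d$ with $x_d=1$, so the last weight represents the threshold. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathbf e_i$ for the unit vectors, and $a_+$ for $\max\{a,0\}$. Outputs are $\pm1$, with $\mathrm{sgn}(0)=1$.

The *target* is $f(x)=\mathrm{sgn}(w^*\cdot x)$, where $w^*\in[-1,1]^d$. It has *margin* $\gamma\in(0,1]$ if $|w^*\cdot x|\ge\gamma$ for all inputs that may be presented. The learning rule knows $\gamma$.

Every Boolean threshold function on $\{0,1\}^n$ has integer weights $w_i$ and an integer threshold $t$ of absolute value at most $\omega=2^{O(n\log n)}$ [Muroga, 1971]. The vector $(2w_1,\dots,2w_n,1-2t)/(2\omega+1)$ has margin $1/(2\omega+1)$. Hence one value of $\gamma$ with

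$$\ln(1/\gamma)=O(n\log n) \tag{1}$$

serves for all Boolean threshold functions.

**Definition 1** *Learning proceeds in* trials. *In each trial the teacher chooses an input $x$ and a probability $\lambda'\le\lambda$. The label $y$ is $-f(x)$ with probability $\lambda'$ and $f(x)$ otherwise. The rule chooses a weight vector $\widetilde w$ and receives the* error signal

$$s=\tfrac12\bigl(y-\mathrm{sgn}(\widetilde w\cdot x)\bigr)\in\{-1,0,1\}.$$

*The trial is an* error *if $s\ne0$. The rule is* blind *if it receives nothing else. The teacher knows everything that happened in earlier trials, but not the rule's random choices in the current trial. The number $\lambda<1/2$ is the* noise bound *and is known to the rule. The teacher is* reliable *if $\lambda=0$.*

Running time is counted in operations on real numbers.

The bound of the Perceptron convergence theorem is polynomial in $1/\gamma$ [Novikoff, 1962]. [Maass and Turán, 1994] proved exponential lower bounds for a class of distributed rules. [Servedio, 2002] extended Schmitt's negative PAC result to Winnow and, for the Perceptron rule, to the uniform distribution. The algorithms of [Blum *et al.*, 1998; Dunagan and Vempala, 2008] are polynomial in $\ln(1/\gamma)$, but they work with transformed and normalized examples or with averages of these.

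Several models restrict the learner to the performance of its hypotheses. [Feldman, 2008] showed that estimates of error probabilities, which do not distinguish the two signs, are insufficient to learn threshold functions in polynomial time under all distributions. With non-linear losses, [Feldman, 2011] gave a simple evolution algorithm that is polynomial in $1/\gamma$. Bandit convex optimization [Bubeck *et al.*, 2017] handles arbitrary sequences, but the usual convex surrogates for the number of errors have a range that grows like $1/\gamma$. [Bei *et al.*, 2015] proved an exponential lower bound for linear programs with hidden constraints, where an adversary names a violated constraint after seeing the query. We know of no earlier polynomial bound for blind rules on all Boolean threshold functions.

Our rule has several ancestors. Learning from random perturbations is classical [Williams, 1992]. The form of the update resembles natural evolution strategies [Glasmachers *et al.*, 2010], and [Arnold and Hansen, 2012] reduce the variance along steps that violate a constraint. The volume argument comes from the shallow-cut ellipsoid method [Grötschel *et al.*, 1988].

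Closest in technique is [Lee and Valiant, 2016]. They obtain ellipsoid cuts for a star-convex function from its blurred logarithm, using derivatives with respect to the center and the width of the blur. A small power of the hinge loss plays a similar role here. Their algorithm evaluates the same function many times for each cut, whereas we receive one signal and the function then changes.

## 3 A blind learning rule

**Definition 2** *The* perturbation rule *has parameters $A,b,\rho,\kappa,\tau,M$. Its* state *is a vector $w\in\mathbb R^d$ and a $d\times d$ matrix $B$, initially $w=0$ and $B=I$. In each trial it draws independently a uniform unit vector $g\in\mathbb R^d$, a uniform sign $\sigma$, and a uniform $U\in[0,1]$. It uses*

$$\widetilde w=u+\sigma V\mathbf e_d,\qquad\text{where } u=w+Bg,\quad V=MU^{1/\rho}.$$

*It sets $j=1-\lambda$ if $s=\sigma$, $j=\lambda$ if $s=-\sigma$, and $j=0$ if $s=0$. The new state is*

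$$w'=w-Abj\,Bg,\qquad B'=e^{b((1-\kappa)j+\tau)/d}\,B\bigl(I-(1-e^{-bj})gg^{\mathsf T}\bigr).$$

*The trial is a* correction *if $j>0$, and it is* active *if $j+\tau>0$.*

A trial takes $O(d^2)$ operations. The $i$-th weight stores $w_i$ and the $i$-th row of $B$, and updates them from $s$, $\sigma$ and $g$. For a reliable teacher we shall have $\tau=0$. The state then changes only when the neuron errs although its threshold was shifted in the helpful direction. In all cases

$$\ln\det B'=\ln\det B+b(\tau-\kappa j). \tag{2}$$

We derive the parameters from numbers $\zeta,\delta\in(0,1/2]$, $\rho>0$, $\Lambda\ge1$, $L$, $H$ and a positive integer $N$:

$$A=\frac{100}{\zeta\rho},\qquad b=\frac{c}{\Lambda A^3},\qquad \kappa=\frac{(1-\zeta)\rho}{d},\qquad \tau=\frac{\lambda\rho}{2d},\qquad M=e^{H+L}.$$

Here $c\in(0,1]$ is an absolute constant that is fixed in Lemma 4. Put $r=\sqrt{2dA}$ and $K=r\sqrt d/\gamma$. The parameters are *admissible* if

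$$\rho\le\min\{\zeta,1/d\},\qquad L\ge(d+1)\ln K,\qquad H\ge b\tau N,\qquad 2d(N+1)e^{-7\Lambda}\le\delta. \tag{3}$$

We assume (3) throughout this section. It implies $A\ge200d$, $r\le A/10$, $K\ge20d$ and $K^2\ge A$.

The analysis follows the $2d$ *test points* $w^*\pm\gamma\mathbf e_i$. Each test point $v$ satisfies $f(x)\,v\cdot x\ge0$ for every input that may be presented.

**Definition 3** *For a state $(w,B)$ and a test point $v$ let*

$$\theta=B^{-1}(v-w),\qquad R=|\theta|^2/d,\qquad X=R-A(1+\rho/d).$$

*The state is* good *if $X\le16$ for all test points.*

In a good state $R\le2A$ and $|\theta|\le r$. Initially $R\le4$ and $X<0$. Goodness says that an ellipsoid around $w$ contains all test points. The ellipsoid method maintains such a containment by looking at the example. We shall show that the perturbation rule maintains it with high probability without doing so.

**Lemma 1** *In a good state the following holds for every input $x$.*

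*(i) $\det B>e^{-L}$.*

*(ii) If $\det B\le e^H$, then $|u\cdot x|\le M$ for all $g$.*

*(iii) Every interval of length $2e^{-L}$ contains $u\cdot x$ with probability at most $\zeta/100$.*

**Proof.** Subtracting the vectors $\theta$ of two opposite test points gives $|B^{-1}\mathbf e_i|\le r/\gamma$. Hence $\|B^{-1}\|\le K$, and all singular values of $B$ are at least $1/K$. Thus $\det B\ge K^{-d}$, which proves (i).

If $\det B\le e^H$, then $\|B\|\le e^HK^{d-1}$. Writing $u=v+B(g-\theta)$ for a test point $v$, we obtain

$$|u\cdot x|\le 2d+(r+1)\sqrt d\,\|B\|\le K+2e^HK^d\le M.$$

For (iii), note that $|B^{\mathsf T}x|\ge1/K$ because $|x|\ge1$. A coordinate of $g$ has a density proportional to $(1-\eta^2)^{(d-3)/2}$ on $[-1,1]$, and this density is at most $\sqrt d$. The probability is therefore at most $2\sqrt dKe^{-L}\le K^{-2}\le1/A\le\zeta/100$. $\square$

For the next three lemmas we fix a good state with $\det B\le e^H$, an input $x$ and a probability $\lambda'\le\lambda$. Expectations are over $g,\sigma,U$ and the label. Let

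$$z=f(x)x,\qquad \ell=|B^{\mathsf T}z|,\qquad \hat z=B^{\mathsf T}z/\ell,\qquad \mu=w\cdot z/\ell,\qquad \eta=-g\cdot\hat z,$$

so that $u\cdot z=\ell(\mu-\eta)$. Define

$$\alpha=\mathbf E[j\eta],\qquad m=\mathbf E[j\eta^2],\qquad \nu=\frac{\mathbf E[j(1-\eta^2)]}{d-1},\qquad \beta=m-\nu,\qquad J=\mathbf E[j].$$

Then $m,\nu\ge0$ and $J=m+(d-1)\nu=\beta+d\nu$.

The rule knows neither the direction $\hat z$ of the example's hyperplane nor its position $\mu$. The distribution of $V$ is chosen so that the first and second moments of the update are tied to $\mu$ by an exact identity.

**Lemma 2** *The conditional expectation $\mathbf E[j\mid g]$ depends only on $\eta$. Moreover,*

$$|\beta|\le\alpha,\qquad \beta=\mu\alpha+\rho\nu-\tau,\qquad \beta\mu^2\le4m+2\tau .$$

**Proof.** We have $\Pr[V<a]=(a/M)^\rho$ for $0\le a\le M$. Fix $g$ and $y$ and put $t=y\,u\cdot x$. By Lemma 1(ii), $|t|\le M$. Ties have probability zero. If $\sigma=y$, an error occurs when $V<-t$, and then $j=1-\lambda$. If $\sigma=-y$, an error occurs when $V>t$, and then $j=\lambda$. Hence

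$$\mathbf E[j\mid g,y]=\frac\lambda2+\frac{(1-\lambda)(-t)_+^\rho-\lambda\,t_+^\rho}{2M^\rho}.$$

Averaging over the label gives $\mathbf E[j\mid g]=h(\eta)$, where

$$h(\eta)=\frac\lambda2+c_1(\eta-\mu)_+^\rho-c_2(\mu-\eta)_+^\rho .$$

The coefficients $c_1=\frac12(1-\lambda-\lambda')(\ell/M)^\rho$ and $c_2=\frac12(\lambda-\lambda')(\ell/M)^\rho$ are non-negative. On $[-1,1]$ the function $h$ is non-negative, non-decreasing and absolutely continuous. For $\eta\ne\mu$ it satisfies

$$(\eta-\mu)h'(\eta)=\rho\,\bigl(h(\eta)-\lambda/2\bigr). \tag{4}$$

Integration by parts against the density of $\eta$ gives $\mathbf E[(1-\eta^2)\psi'(\eta)]=(d-1)\mathbf E[\eta\psi(\eta)]$ for every absolutely continuous $\psi$. Taking $\psi=h$ and $\psi=\eta h$ we get

$$\alpha=\frac{\mathbf E[(1-\eta^2)h'(\eta)]}{d-1},\qquad \beta=\frac{\mathbf E[\eta(1-\eta^2)h'(\eta)]}{d-1}. \tag{5}$$

Since $h'\ge0$, this shows $|\beta|\le\alpha$. From (4), (5) and $\mathbf E[\eta^2]=1/d$ we obtain $\beta-\mu\alpha=\rho\nu-\rho\lambda/(2d)$, which is the claimed identity.

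If $|\mu|\le2$, the last inequality follows from $\beta\le m$. If $|\mu|>2$, then $h$ is smooth on $[-1,1]$. By symmetry we may replace $h'(\eta)$ by $h'(\eta)-h'(0)$ in the formula for $\beta$. The mean value theorem then gives

$$\beta\le\frac{(\max h'')_+}{d(d-1)}.$$

For $\mu<-2$ the function $h$ is concave, so $\beta\le0$. For $\mu>2$, the inequality $h\ge0$ says that $c_2(\mu-\eta)^\rho\le\lambda/2$. Therefore

$$h''(\eta)=c_2\rho(1-\rho)(\mu-\eta)^{\rho-2}\le\frac{\rho\lambda}{2(\mu-1)^2}\le\frac{4d\tau}{\mu^2},$$

and $\beta\mu^2\le4\tau/(d-1)\le2\tau$. $\square$

Now fix a test point $v$ as well. Put $\varphi=\theta\cdot g$ and $p=\theta\cdot\hat z$. Then

$$p+\mu=v\cdot z/\ell\ge0 .$$

By Lemma 2 and rotational symmetry about $\hat z$,

$$\mathbf E[j\varphi]=-\alpha p,\qquad \mathbf E[j\varphi^2]=mp^2+\nu(|\theta|^2-p^2)=\beta p^2+d\nu R. \tag{6}$$

The update gives $|\theta'|^2=F(b)$, where

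$$F(t)=e^{-2t((1-\kappa)j+\tau)/d}\Bigl(|\theta|^2-\varphi^2+e^{2tj}(\varphi+Atj)^2\Bigr).$$

We have $F(0)=|\theta|^2$ and $F'(0)=2Y$ with

$$Y=Aj\varphi+j\varphi^2-R\bigl((1-\kappa)j+\tau\bigr).$$

Let $S=m+\nu+\tau$. The next lemma is the central step. Whatever the example, a test point that is close to the boundary of the ellipsoid is pushed inwards on average.

**Lemma 3** *If $8\le X\le16$, then $\mathbf E[Y]\le-4S$.*

**Proof.** By (6) and $J=\beta+d\nu$,

$$\mathbf E[Y]=-A\alpha p+\beta p^2-\beta R+\kappa RJ-R\tau .$$

The identity of Lemma 2, together with $\nu=(J-\beta)/d$, yields

$$A\alpha\mu=A(\beta-\rho\nu+\tau)=(R-X)\beta-A\rho J/d+A\tau .$$

Consequently,

$$\mathbf E[Y]=\bigl[\beta p^2-A\alpha(p+\mu)\bigr]-X\beta-\Bigl(\frac{A\rho}{d}-\kappa R\Bigr)J-(R-A)\tau. \tag{7}$$

We bound the four terms in turn.

If $\beta\le0$, the bracket is at most $0$. If $\beta>0$, write $\beta p^2=\beta(p+\mu)(p-\mu)+\beta\mu^2$. We have $p+\mu\ge0$, $p-\mu\le2p\le2r\le A$ and $\beta\le\alpha$. Thus the bracket is at most $\beta\mu^2$. In both cases it is at most $4m+2\tau$.

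The second term is $-Xm+X\nu\le-8m+16\nu$.

For the third term, $(1-\zeta)R\le(1-\zeta)A+A\rho/d+16$ and $\rho/d\le\zeta/3$ give

$$\frac{A\rho}{d}-\kappa R\ge\frac\rho d\Bigl(\frac23\zeta A-16\Bigr)\ge\frac{50}{d}.$$

Since $J\ge(d-1)\nu\ge2d\nu/3$, the third term is at most $-33\nu$.

The fourth term is at most $-8\tau$ because $R-A\ge X$. Altogether, (7) is at most $-4m-17\nu-6\tau\le-4S$. $\square$

**Lemma 4** *If $c$ is sufficiently small, the increment $D=X'-X$ always satisfies $|D|\le1/\Lambda$. If in addition $8\le X\le16$, then $\mathbf E[e^{\Lambda D}]\le1$.*

**Proof.** All implied constants in this proof are absolute and independent of $c$. For $0\le t\le b$ we have $|\theta|\le A$, $|\varphi+Atj|\le A$ and $j+\tau\le2$. Differentiating $F$ shows that $|F'(t)|$ and $|F''(t)|$ are $O(A^2(j+\tau))$. Hence $|D|=O(bA^2)$, which gives the first claim. Taylor's formula gives

$$D=\frac{2b}{d}\,Y+Q,\qquad |Q|=O\bigl(b^2A^2(j+\tau)/d\bigr).$$

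Since $\mathbf E[j+\tau]\le dS$ and $d\le A$, both $\mathbf E|Q|$ and $\mathbf E[Q^2]$ are $O(b^2A^3S/d)$.

Further, $|Y|\le2Aj|\varphi|+2A(j+\tau)$. By (6), $\mathbf E[j^2\varphi^2]\le r^2S=2dAS$. Thus $\mathbf E[Y^2]=O(dA^3S)$ and $\mathbf E[D^2]=O(b^2A^3S/d)$. Using Lemma 3 and $e^a\le1+a+a^2$ for $|a|\le1$, we obtain

$$\mathbf E[e^{\Lambda D}]\le1+\frac{\Lambda bS}{d}\bigl(-8+O(\Lambda bA^3)\bigr).$$

As $\Lambda bA^3=c$, this is at most $1$ for small $c$. $\square$

**Proposition 1** *Let the parameters be admissible. For every teacher with noise bound $\lambda$, with probability at least $1-\delta$, every state that is reached with at most $N$ active trials is good.*

**Proof.** Stop the process as soon as the state is not good or $N$ active trials have occurred. Before that time, (2) and (3) give $\ln\det B\le b\tau N\le H$, so the lemmas apply.

Fix a test point and let $Z=e^{\Lambda(X-16)}$. Initially $Z\le e^{-7\Lambda}$. If $X\ge8$, the conditional expectation of the increment of $Z$ is at most $0$ by Lemma 4. If $X<8$, an inactive trial leaves $Z$ unchanged, and an active trial leads to $X'\le9$, that is, to $Z'\le e^{-7\Lambda}$. In either case the expected increment is at most $e^{-7\Lambda}$ times the probability that the trial is active.

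The stopped process therefore satisfies $\mathbf E[Z]\le(N+1)e^{-7\Lambda}$ at every time. By Markov's inequality, the same number bounds the probability that the process ever stops with $X>16$ for this test point. Summing over the $2d$ test points and using (3) completes the proof. $\square$

## 4 Exact, order, and sign identification

For a reliable teacher, every correction shrinks the volume of the ellipsoid by the same factor. Since the test points stay inside, the corrections must come to an end. We also show that the rule cannot avoid corrections while $w$ keeps misclassifying examples.

**Theorem 1** *Let $0<\delta\le1/2$. The parameters of the perturbation rule can be chosen, depending only on $d,\gamma,\delta$, with*

$$L=O\bigl(d\ln(d/\gamma)\bigr),\qquad N=O\bigl(dL^5\ln(L/\delta)\bigr),$$

*such that the following holds for every target with margin $\gamma$ and every reliable teacher. With probability at least $1-\delta$, during the entire infinite sequence of trials,*

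*(i) the rule makes fewer than $N$ corrections, and*

*(ii) the current vector $w$ misclassifies the presented example in fewer than $24N$ trials.*

*For the class of all Boolean threshold functions, $N=O(n^{11}\log^5n\,\log(n/\delta))$.*

**Proof.** Take $\lambda=0$, $\zeta=1/2$, $H=0$ and

$$L=Cd\ln(d/\gamma),\qquad \rho=\frac1{2L},\qquad \Lambda=C\ln(L/\delta),\qquad N=\Bigl\lceil\frac{L}{b\kappa}\Bigr\rceil .$$

Then $\tau=0$, $A=400L$, $\kappa=1/(4dL)$, $K=d\sqrt{800L}/\gamma$ and $N=O(dL^5\Lambda)$. For a sufficiently large absolute constant $C$, condition (3) holds with $\delta/2$ in place of $\delta$.

The active trials are exactly the corrections, and each has $j=1$. After $N$ corrections we would have $\ln\det B=-b\kappa N\le-L$ by (2). By Lemma 1(i), such a state is not good. Call a run *regular* if all its states are good. By Proposition 1, the run is regular with probability at least $1-\delta/2$, and a regular run has fewer than $N$ corrections.

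Call a trial *critical* if $y\,w\cdot x\le e^{-L}$. This includes every trial in which $w$ misclassifies $x$. A critical trial is a correction if the three independent events

$$\sigma=y,\qquad V<e^{-L},\qquad y\,u\cdot x\le y\,w\cdot x-2e^{-L}$$

all occur. The first has probability $1/2$, and the second has probability $e^{-2L\rho}=1/e$. In a good state the third has probability at least $1/2-1/200$, by the symmetry of $g$ and Lemma 1(iii). Hence, conditionally on the past and on the example,

$$\Pr[\text{correction}]\ge1/12\quad\text{in every critical trial with a good state.} \tag{8}$$

By (8) and the Chernoff bound, the probability that $24N$ such trials occur and contain fewer than $N$ corrections is at most $e^{-N/4}$. Since $N\ge1/b\ge28\Lambda$, this is at most $\delta/2$. This proves (i) and (ii). The last statement follows from (1). $\square$

Order and sign identification ask for a weight vector whose function has the variable order of the target, or whose weights have the signs of the target's weights. The second criterion applies to targets that depend on all variables [Schmitt, 1996].

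**Corollary 1** *With probability at least $1-\delta$, the final vector $w$ is reached after fewer than $N$ corrections and classifies correctly every example that is presented infinitely often. If these examples determine the target among all Boolean threshold functions, then $w$ identifies it exactly, and hence also in order and sign.*

**Proof.** The first statement follows from (i) and (ii). The variable order depends only on the function. So do the signs of the weights, if the function depends on all variables [Paull and McCluskey, 1960]. $\square$

## 5 PAC identification

When the examples are random, we can also bound the number of trials, and the rule can tell when to stop.

**Theorem 2** *Let a reliable teacher draw the inputs independently from an arbitrary distribution $P$, and let $0<\varepsilon,\delta\le1/2$. Run the rule of Theorem 1 until $k=\lceil(12/\varepsilon)\ln(2N/\delta)\rceil$ consecutive trials pass without a correction. With probability at least $1-\delta$ this happens within $Nk$ trials, and the resulting vector satisfies*

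$$P[\{x:\mathrm{sgn}(w\cdot x)\ne f(x)\}]\le\varepsilon .$$

*In particular, a blind rule PAC identifies the class of Boolean threshold functions in polynomial time.*

**Proof.** For $0\le i<N$, consider the state after $i$ corrections. Suppose that it is good and that $w$ has error probability greater than $\varepsilon$. By (8), the next $k$ trials contain no correction with probability at most $(1-\varepsilon/12)^k\le\delta/(2N)$. Hence the rule stops in such a state with probability at most $\delta/2$. With probability at least $1-\delta/2$ the run is regular, and then it stops in a good state within $Nk$ trials. $\square$

We turn to unreliable teachers. The noise of Definition 1 is known as Massart noise. Learners that see the examples can attain error $\lambda+\varepsilon$ in polynomial time [Diakonikolas *et al.*, 2019; Chen *et al.*, 2020]. For arbitrary sequences, [Diakonikolas *et al.*, 2024] gave such a learner with a bound that is polynomial in $1/\gamma$. The weights $1-\lambda$ and $\lambda$ in Definition 2 are those of the leaky hinge loss used in these papers; see also [Bylander, 1994]. We show that the same error rate is attainable blindly.

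**Theorem 3** *Let $\lambda<1/2$ and $0<\varepsilon<1$. There are parameters for the perturbation rule and a number $T$, polynomial in $d$, $\ln(1/\gamma)$ and $1/\varepsilon$, with the following property. For every target with margin $\gamma$ and every teacher with noise bound $\lambda$, the expected number of errors in the first $T$ trials is at most $(\lambda+\varepsilon)T$.*

**Proof.** Take $\zeta=\delta=\varepsilon/7$ and

$$L=Cd\ln\frac{d}{\zeta\gamma},\qquad \rho=\frac{\zeta^2}{2L},\qquad H=\frac L\zeta,\qquad \Lambda=C\ln\frac L\zeta,\qquad T=N=\Bigl\lceil\frac{L}{\zeta b\kappa}\Bigr\rceil .$$

Then $A=200L/\zeta^3$ and $T=O(dL^5\Lambda/\zeta^{12})$. We have $\tau/\kappa=\lambda/(2-2\zeta)\le1/2$ and $b\kappa N\le2L/\zeta$, so $b\tau N\le H$. The other conditions in (3) hold for a sufficiently large absolute constant $C$.

With probability at least $1-\zeta$, all states up to the end of trial $T$ are good. In that case (2) and Lemma 1(i) give $b\tau T-b\kappa\sum j>-L$, where the sum is over the $T$ trials. Hence

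$$2\sum j\le\Bigl(\frac{\lambda}{1-\zeta}+2\zeta\Bigr)T\le(\lambda+3\zeta)T .$$

Since always $j\le1$, it follows that $\mathbf E[2\sum j]\le(\lambda+5\zeta)T$.

The definition of $j$ gives $|s|=2j-(1-2\lambda)\sigma s$. Distinguishing $\sigma=y$ from $\sigma=-y$ as in Lemma 2, we find

$$\mathbf E[-\sigma s]=\tfrac12\bigl(\Pr[y\,u\cdot x<V]-\Pr[y\,u\cdot x<-V]\bigr)=\tfrac12\Pr[\,|u\cdot x|<V\,].$$

If $|u\cdot x|<V$, then at least one of three events occurs:

- The state is not good. This has probability at most $\zeta$.
- $V\ge e^{-L}$. This has probability $1-e^{-\rho(H+2L)}\le\zeta/2+\zeta^2\le\zeta$.
- The state is good and $|u\cdot x|<e^{-L}$. This has probability at most $\zeta/100$ by Lemma 1(iii).

Thus $0\le\mathbf E[-\sigma s]\le2\zeta$ in each trial, and $\mathbf E[\sum|s|]\le(\lambda+7\zeta)T$. $\square$

Restarting after every $T$ trials maintains this error rate indefinitely. If the labeled examples are independent and identically distributed, the vector $\widetilde w$ of a uniformly chosen trial has expected error probability at most $\lambda+\varepsilon$.

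## 6 Counting all errors

We return to reliable teachers. For the Perceptron rule, errors and corrections coincide. The perturbation rule, in contrast, keeps provoking errors after it has converged. Their number can be reduced by perturbing only occasionally.

**Theorem 4** *Let $T\ge2$, and let $N$ be as in Theorem 1 with $\delta=1/T$. There is a blind rule whose expected number of errors in $T$ trials is at most $8\sqrt{NT}$, for every target with margin $\gamma$ and every reliable teacher.*

**Proof.** The claim is trivial for $T\le12N$. Otherwise let $q=\sqrt{12N/T}$. In each trial, with probability $q$, perform a step of the rule of Theorem 1. With the remaining probability, use $\widetilde w=w$ and ignore the signal.

The trials of the first kind form a run of the perturbation rule with a reliable teacher. This run is regular with probability at least $1-1/T$. By (8), a critical trial in a good state is a correction with probability at least $q/12$. At most $N$ corrections start from good states, so the expected number of these critical trials is at most $12N/q$.

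Every error occurs in a trial of the first kind or in a critical trial. Irregular runs contribute at most $1$ to the expectation. The expected number of errors is therefore at most $qT+12N/q+1\le8\sqrt{NT}$. $\square$

The next theorem shows that the square root cannot be avoided. It holds for blind rules with unlimited computing power. For $a\in\{0,1\}^n$, let $f_a$ be the threshold function whose only positive example is $a$. It depends on all variables, and the signs of its weights determine $a$. In its variable order, $x_i$ is strictly above $x_k$ exactly if $a_i=1$ and $a_k=0$. Thus at most two points $a$ give the same order.

**Theorem 5** *Let $n\ge6$ and consider any blind rule. For each of the following statements there are a target $f_a$ and a distribution with support $\{0,1\}^n$ such that the statement holds when a reliable teacher draws independent examples.*

*(i) For a given $T$ with $64\le T\le2^n$, the expected number of errors in $T$ trials is at least $\sqrt T/26$.*

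*(ii) The probability that the rule stops after fewer than $\lfloor2^{n/2}/8\rfloor$ errors and outputs a vector with the correct variable order is less than $1/3$.*

*(iii) The same holds with the correct signs in place of the correct order.*

**Proof.** Let $2^{-n/2}\le\pi\le1/8$ and $k=\lfloor1/(8\pi)\rfloor$. Choose $a$ uniformly at random. Each trial is *special* with probability $\pi$, and then $x=a$. Otherwise it is *ordinary*, and $x$ is uniform on $\{0,1\}^n$. If the rule stops, we let it continue with a fixed hypothesis.

We compare the true run with a *reference run* that uses the same random choices. In the reference run, a special trial returns $s=1$, and an ordinary trial treats its input as a negative example. The reference run is independent of $a$. Call one of its trials *exceptional* if it is special and the hypothesis accepts $a$, or if it is ordinary and $x=a$. The two runs agree up to the first exceptional trial.

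Condition on the past of the reference run and on its current hypothesis. Suppose that this hypothesis accepts a fraction $\phi$ of the cube. The trial is exceptional with probability at most $\pi\phi+2^{-n}\le\pi(\phi+\pi)$. Its signal is non-zero with probability $\pi+(1-\pi)\phi\ge(\phi+\pi)/2$.

Summing over the trials up to and including the $k$-th non-zero signal, we find that the expected number of exceptional trials among them is at most $2\pi k\le1/4$. Hence, with probability at least $3/4$, the two runs agree up to and including the $k$-th error.

For (i), take $\pi=T^{-1/2}$. The reference run needs at most $k/\pi\le T/8$ trials on average for $k$ errors. It therefore makes them within $T$ trials with probability at least $7/8$, and the true run does so with probability at least $5/8$. Since $k\ge\sqrt T/16$, the expected number of errors is at least $\sqrt T/26$.

For (ii) and (iii), take $\pi=2^{-n/2}$. The output of the reference run is independent of $a$, so it has the correct order with probability at most $2^{1-n}$. The same bound holds for the signs. The true run thus succeeds after fewer than $k$ errors with probability at most $1/4+2^{1-n}<1/3$.

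Each bound holds on average over $a$, and hence for some $a$. $\square$

Suppose that the three criteria are applied to random examples and that cost is measured in errors. Then the perturbation rule is polynomial for PAC identification by Theorem 2, and exponential for order and sign identification by Theorem 5. In this sense it separates the criteria.

Randomization is necessary for blind rules on arbitrary sequences. Given a deterministic blind rule, answer $s=-1$ whenever its hypothesis accepts some point of the cube, and mark one such point. Otherwise answer $s=1$. After $2^n-1$ trials some point $a$ is unmarked. All answers are consistent with the target $f_a$, and every trial was an error.

## 7 Conclusions and open questions

The sign of the error is enough to train a neuron in polynomial time, however large the weights of the Boolean target are. The exponential lower bounds for Perceptron-like rules therefore cannot be explained by the information that reaches the weights. They depend on how these rules store and use it.

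The degrees of our polynomials are large, and we do not propose the rule for practical use with these parameters. It would be interesting to find the smallest degree that a blind rule can achieve.

Two structural questions remain. The perturbation rule keeps a linear number of values for each weight, and we do not know whether a constant number of values of polynomial length can suffice for Boolean targets. The rule also draws new noise in every trial. Can a blind rule PAC identify in polynomial time if it may change the neuron's weights only after an error?
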